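# Convex Variational Bounds Can Be Nearly Exact While Sampling Is as Hard as Factoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Fisher and Ihler showed that the tree-reweighted and weighted mini-bucket bounds on the partition function come with importance proposals whose weights never exceed the bound. We show that this property does not extend to all convex variational bounds unless factoring is easy. We construct Ising models and a convex entropy bound, with regions of at most three variables, whose relative error on these models is exponentially small in the length of an encoded integer. A polynomial-time proposal with polynomial relative variance on them would factor arbitrary integers in randomized polynomial time. A second construction needs no hardness assumption. On $p$ binary variables, a three-variable convex bound is nearly exact, while every weighted mini-bucket bound with $ibound$ below a constant times $p^{1/4}$ is too large by a factor $2^{\Omega(p^{1/4})}$. Both examples put negative counting numbers on pairs of variables. We show that valid rational counting numbers that are negative only on single variables always give a covering mixture of Bayesian networks.

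## 1 Introduction

A convex variational method bounds the partition function $Z$ of a graphical model by replacing the entropy with a concave combination of local entropies. The result is a number $U\ge Z$, with no indication of how far it is from $Z$.

Liu, Fisher and Ihler [17] found that two such methods, tree-reweighted belief propagation (TRW) and weighted mini-bucket (WMB), give more than a number. Each yields a tractable proposal whose importance weights lie in $[0,U]$. A few samples then improve a loose bound, and a tight bound makes rejection sampling efficient. They argue that proposals of this kind are a natural product of convex variational methods. We ask how far this principle extends, and obtain three results.

First, it fails for general convex bounds unless factoring is easy (Theorem 3.3 and Corollary 3.4). Our bound has the usual Kikuchi form, uses regions of at most three binary variables, and is valid for all potentials. On Ising models encoding an odd $\ell$-bit integer it satisfies $Z\ge(1-2^{-\ell})U$, yet a typical configuration reveals the integer's factorization. After a change of external fields, even estimating $Z$ to within $U/3$ is as hard as factoring. For TRW this takes seven samples.

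Second, without any assumption, larger mini-buckets do not recover such bounds (Theorem 4.1). A three-variable bound can be nearly exact while all WMB bounds and proposals with $ibound$ below a constant times $p^{1/4}$ lose a factor $2^{\Omega(p^{1/4})}$, in value and in variance respectively. This holds for every choice of order, parent sets, weights and tables.

Third, the regions in these examples cannot be made smaller. If valid rational counting numbers are negative only on single variables, then a covering proposal exists for regions of any size (Theorem 5.1). Given the optimal pseudo-marginals, it is found in time polynomial in the tables and in the counting numbers, written in unary over a common denominator.

**Related Work.** Convex entropy bounds include TRW [24], conditional entropy decompositions [9], WMB [18] and fractional coverings [11]. General counting numbers are studied in [12, 19]. The proposals of [17] were later combined with search [20]. The sample complexity bounds of [6, 7] concern a given proposal, whereas we ask whether a good tractable proposal exists. Inference in Ising models is of course NP-hard in general. What matters here is that hardness persists when an efficiently computable convex bound is nearly exact, which [17] rules out for TRW and WMB.

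The closest work is in database theory. Abo Khamis, Ngo and Suciu [3, Lemma 4.4] turn any Shannon-flow inequality into a pointwise inequality between measures. This gives a dominating measure, but through tables that may be exponential in the number of variables. Our first result shows that such a measure cannot in general be sampled efficiently, unless factoring is easy. Gaps between chain bounds and stronger entropy bounds appear in [2, 13]. Those gaps concern a prescribed list of statistics, while Theorem 4.1 allows arbitrary parent sets and tables. For conditioning on a single variable, the cut criterion for validity and short Shannon proofs are known [1, 13]. Wang and Tao [25] give samplers for acyclic constraints and for subgraph queries. We credit individual proof ideas where they are used.

**Outline.** Section 2 fixes notation. Section 3 constructs the entropy bound and proves the factoring result. Section 4 gives the unconditional separation, Section 5 treats Bethe-type bounds, and Section 6 concludes.

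## 2 Background

### 2.1 Counting Number Bounds

Let $x=(x_v)_{v\in V}$ consist of $p$ discrete variables, each with at least two values. A graphical model is given by real potentials $\theta_\alpha$, with

$$f(x)=\exp\Big(\sum_\alpha\theta_\alpha(x_\alpha)\Big),\qquad Z=\sum_x f(x).$$

Fix a family of *regions* $\alpha\subseteq V$ that includes all singletons and all factor scopes. The local polytope $\mathbb L$ consists of the families $b=(b_\alpha)$ of probability tables that agree on intersections of regions. *Counting numbers* $c=(c_\alpha)$ define

$$H_c(b)=\sum_\alpha c_\alpha H(b_\alpha),\qquad \log Z_c=\max_{b\in\mathbb L}\Big\{\sum_\alpha \mathbb E_{b_\alpha}\theta_\alpha+H_c(b)\Big\}.\tag{1}$$

We call $c$ *valid* if the entropy of every joint distribution is at most $H_c$ of its marginals. Substituting the marginals of $f/Z$ in (1) then shows that $Z\le Z_c$ for all potentials.

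We call $c$ *convex* if, on $\mathbb L$, $H_c$ is a nonnegative combination of entropies and conditional entropies within regions. In that case (1) is a concave maximization. For regions and domains of bounded size it can be solved to any fixed accuracy in polynomial time.

### 2.2 Covering Proposals

A distribution $q$ *covers* a bound $U$ if the weight $w(x)=f(x)/q(x)$ is at most $U$ everywhere. The mean $\hat Z$ of $n$ independent weights then satisfies $\mathbb E(\hat Z-Z)^2\le U^2/(4n)$, and the empirical Bernstein inequality gives confidence intervals [17].

The bounds used in [17] have representations

$$f(x)\le U\prod_k q_k(x)^{\rho_k},\qquad \rho_k\ge0,\quad\sum_k\rho_k=1,\tag{2}$$

where each $q_k$ is a Bayesian network on $V$. By the AM-GM inequality, $\sum_k\rho_kq_k$ covers $U$. For TRW the networks are trees. For WMB they share one variable order and have at most $ibound$ parents per variable, and the mixture takes the form

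$$q(x)=\prod_v\sum_j\rho_{vj}\,b_{vj}(x_v\mid x_{\mathrm{pa}_j(v)}).\tag{3}$$

Here the weights $\rho_{vj}\ge0$ sum to one for each $v$, and each set $\mathrm{pa}_j(v)$ precedes $v$ in the sampling order.

## 3 Crossed Circuits and Factoring

We seek an entropy inequality whose proof does not describe a way to sample. We obtain one by averaging two inequalities that contain the same nonlocal term with opposite signs.

All variables in Sections 3 and 4 are binary. A *gate* $g$ has an output variable $o(g)$, a set $\mathrm{in}(g)$ of one or two input variables, and a Boolean function. A *crossed circuit* has disjoint blocks of variables $I,A,B,C,D,L,R$, with $|A|=|B|=|C|=|D|=m$, and six acyclic circuits

$$A\to L,\quad B\to L,\quad C\to R,\quad D\to R,\quad (A,B,R)\to(C,D),\quad (C,D,L)\to(A,B).\tag{4}$$

Each circuit may also read $I$, and has its own internal wires. The set $V$ consists of the seven blocks and all internal wires. The system as a whole is cyclic, and each variable is the output of at most two gates. We use a block's name also for its value.

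Define half-integral, convex counting numbers on regions of size at most three by

$$H_c=\sum_{v\in I}H(x_v)+\frac12\sum_{v\in A\cup B\cup C\cup D}H(x_v)+\sum_gH(x_{o(g)}\mid x_{\mathrm{in}(g)}).\tag{5}$$

**Proposition 3.1.** *The counting numbers (5) are valid.*

*Proof.* Fix any joint distribution, which need not satisfy the gates. Write $h(S)=H(x_S\mid x_I)$, and let $\varepsilon$ be the last sum in (5). By the chain rule, adding all gate outputs of one circuit to a set containing its input blocks raises $h$ by at most that circuit's part of $\varepsilon$.

Let $\bar A$ consist of $A$ and all gate outputs of $A\to L$, and define $\bar B$ likewise. Since $\bar A\cap\bar B=L$, submodularity gives

$$h(\bar A\cup\bar B)\le h(\bar A)+h(\bar B)-h(L).$$

Now add $R$, at a cost of at most $h(R)$. Then add the outputs of $(A,B,R)\to(C,D)$, followed by those of the three remaining circuits. This reaches $V$ and uses each circuit once, so

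$$h(V)\le h(A)+h(B)-h(L)+h(R)+\varepsilon.$$

By symmetry,

$$h(V)\le h(C)+h(D)-h(R)+h(L)+\varepsilon.$$

Average these inequalities, add $H(x_I)$, and bound each block's entropy by the sum over its bits. □

Such cancellations are familiar from Shannon proofs for database joins [2, 3]. Here $L$ and $R$ are large blocks, so the cancelled terms belong to no region.

To define a model, choose a set $I_0\subseteq I$ of bits with prescribed values. Let the energy $E(x)$ be the sum of the following penalties:

- for each gate, a function of its variables that is $0$ if the gate is satisfied and at least $1$ otherwise;
- for each $v\in I_0$, the indicator that $x_v$ differs from its prescribed value;
- optionally, $1-x_v$ for one internal wire $v$, called the *flag*.

Set $f(x)=e^{-2pE(x)}$. A *solution* is a configuration of energy zero, and $Z_0$ denotes the number of solutions.

**Lemma 3.2.** *We have $Z_0\le Z\le Z_0+2^{-p}$ and $Z_c\le(1+2^{-p})\,2^{2m+|I\setminus I_0|}$.*

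*Proof.* Non-solutions contribute at most $2^pe^{-2p}\le2^{-p}$ to $Z$.

In (1), pair each gate's conditional entropy with its expected penalty. By the Gibbs inequality, applied for each value of the gate's inputs, the pair contributes at most $\log(1+e^{-2p})$. The same holds for each bit of $I_0$. There are at most $2p$ such pairs, and $(1+e^{-2p})^{2p}\le1+2^{-p}$. The remaining entropies contribute at most $(2m+|I\setminus I_0|)\log2$, and the flag's contribution is nonpositive. □

When $I_0=I$, the bound is therefore nearly exact if almost every value of $(A,D)$ extends to a solution. We arrange this with modular squaring. Two essentially different square roots of one number reveal a factor of the modulus, and the factors allow square roots to be computed. This is the observation behind Rabin's function [21] and claw-free trapdoor permutations [10]. In our construction, each half of a solution provides the trapdoor needed to compute the other half.

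**Theorem 3.3.** *For every $\ell\ge2$, put $m=32\ell^4$. In time polynomial in $\ell$ one can construct pairwise couplings on $p$ binary variables, and valid convex counting numbers on regions of size at most three, with the following property. Given an odd $\ell$-bit integer $N$ and an integer $0\le t\le N$, one can compute external fields in polynomial time such that $Z_c\le(1+2^{-p})4^m$ and:*

*i) If $N$ has a prime factor at most $t$, then $Z_0\ge(1-2^{-\ell-1})4^m$. In particular,*

$$(1-2^{-\ell})Z_c\le Z\le Z_c.$$

*The prime factorization of $N$ can be computed from any solution in polynomial time.*

*ii) Otherwise $Z\le2^{-p}$.*

*Proof.* Write $N=\prod_{j=1}^k\pi_j^{e_j}$ with distinct primes $\pi_j$, so that $k<\ell$. Put $s=4\ell$.

*Squaring.* Read an $m$-bit string $X$ as $s$ groups, each containing $8\ell^2$ integers in $[0,2^\ell)$. A *unit* is an integer in $[1,N)$ coprime to $N$. The first unit of group $g$, if there is one, is its *pivot* $X_g$. Call $X$ *regular* if every group has a pivot. Let $F(X)$ be obtained by replacing each pivot with its square modulo $N$. This preserves the positions of the pivots.

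For regular $X$, define $\sigma(X)\in\mathbb F_2^{s\times k}$ by setting entry $(g,j)$ to $1$ when $(X_g\bmod\pi_j)>\pi_j/2$. The square of a unit has exactly two roots modulo $\pi_j^{e_j}$. They are negatives of each other, so this bit distinguishes them. Let $\mathcal Q$ be the image of the regular strings under $F$. By the Chinese remainder theorem,

$$X\mapsto(F(X),\sigma(X))$$

is a bijection from the regular strings to $\mathcal Q\times\mathbb F_2^{s\times k}$. Denote its inverse by $[\,\cdot\,,\cdot\,]$.

*Extracting roots.* Define a procedure $\Phi(X,Y,T)$ on three $m$-bit strings, with $N$ and $t$ as further inputs.

1. Check that $X$ and $Y$ are regular. Start with the list $(N)$. For each $g$, let $d_g=\gcd(X_g-Y_g,N)$ and replace each list entry $M$ by $\gcd(M,d_g)$ and $M/\gcd(M,d_g)$, discarding ones. Check that the final entries are powers of distinct primes.
2. Check that one of these primes is at most $t$.
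3. For each prime, find a quadratic nonresidue among the pivots of $X$ and $Y$.
4. Check that $T\in\mathcal Q$. Output $[T,\sigma(X)]$, $[T,\sigma(Y)]$ and a success bit $1$.

If any step fails, all outputs are zero. The procedure runs in deterministic polynomial time. Primality is testable in polynomial time [4], and quadratic residuosity by Euler's criterion. Given a nonresidue, square roots modulo a prime are computable in deterministic polynomial time by the Tonelli–Shanks algorithm, and they lift to odd prime powers by Hensel's lemma [5].

*The model.* Let $I=I_0$ hold the bits of $N$ and $t$. Use $F$ for the first four circuits in (4) and $\Phi$ for the last two. The flag is the success bit of $\Phi(A,B,R)$. Build all circuits from NAND gates. For a gate with inputs $u,v$ and output $1-y$, use the penalty

$$uv-2uy-2vy+3y,$$

which is zero if $y=uv$ and at least one otherwise. The model is thus pairwise, and $N$ and $t$ affect only its external fields. Proposition 3.1 and Lemma 3.2 give validity and the upper bound on $Z_c$.

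In any solution the flag is $1$. Hence step 1 applied to $(A,B)$ factors $N$, and some prime factor is at most $t$. This proves the last claim of i) and, with Lemma 3.2, proves ii).

*Counting solutions.* Suppose some prime factor is at most $t$. Call $(A,D)$ *good* if:

- both strings are regular;
- for every $j$, each string has a pivot that is a nonresidue modulo $\pi_j$;
- the $k$ columns of $\sigma(A)+\sigma(D)$ are distinct.

For a good pair, set

$$L=F(A),\qquad R=F(D),\qquad B=[L,\sigma(D)],\qquad C=[R,\sigma(A)].$$

The four squaring circuits are consistent with these values.

Consider $\Phi(A,B,R)$. If $\sigma(A)$ and $\sigma(D)$ agree at $(g,j)$, then $A_g\equiv B_g$ modulo $\pi_j^{e_j}$. Otherwise $A_g-B_g\equiv2A_g$, which is not divisible by $\pi_j$. The columns are distinct, so step 1 separates all the prime powers. Step 3 succeeds using $A$, and the output is

$$([R,\sigma(A)],[R,\sigma(D)])=(C,D).$$

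The same argument, with nonresidues from $D$, gives $\Phi(C,D,L)=(A,B)$. Thus every good pair extends to a solution.

A uniform integer in $[0,2^\ell)$ is a unit with probability at least

$$\tfrac12\prod_j(1-1/\pi_j)\ge\frac1{2(k+1)}\ge\frac1{2\ell}.$$

A group therefore lacks a pivot with probability at most $e^{-4\ell}\le2^{-s}$. Conditional on regularity, the pivots are independent uniform units. A given string then lacks a nonresidue modulo a given prime with probability $2^{-s}$, and two given columns coincide with probability $2^{-s}$. The fraction of pairs that are not good is at most

$$(2s+2k+k^2/2)2^{-s}\le(10\ell+\ell^2/2)16^{-\ell}\le2^{-\ell-1}.$$

This gives the bound on $Z_0$. Since $p\ge\ell+1$, it also gives $Z\ge(1-2^{-\ell})Z_c$. □

**Consequences for Probabilistic Bounds.** Even much weaker versions of the guarantees in [17] are hard to attain for this bound.

**Corollary 3.4.** *Integers can be factored in randomized polynomial time if, for the models of Theorem 3.3, a randomized polynomial-time algorithm does any one of the following:*

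*i) when $t=N$, samples from a proposal $q$ with $\sum_xf(x)^2/q(x)\le p^{O(1)}Z_c^2$;*

*ii) outputs $\hat Z$ with $|\hat Z-Z|\le Z_c/3$, with probability at least $2/3$;*

*iii) outputs $\hat Z_+$ with $Z\le\hat Z_+\le\max\{2^pZ,\ Z_c/2\}$, with probability at least $2/3$.*

*Proof.* It suffices to factor odd integers. In i), Cauchy–Schwarz gives

$$Z_0^2\le q(\text{solutions})\sum_xf(x)^2/q(x).$$

Since $Z_0\ge Z_c/2$, a sample is a solution with probability $p^{-O(1)}$, and a solution factors $N$.

In the two cases of Theorem 3.3 we have $Z\ge\frac78 4^m$ and $Z\le2^{-p}$ respectively. In both, $Z_c\le1.01\cdot4^m$. We can therefore distinguish the cases by comparing $\hat Z$ with $4^m/2$, or $\hat Z_+$ with $0.7\cdot4^m$. Repetition and binary search over $t$ find the least prime factor of $N$. □

For a bound with a covering proposal, i) holds automatically. By Chebyshev's inequality, ii) takes $7$ samples, and iii) takes $48$ samples with $\hat Z_+=\hat Z+Z_c/8$. Note that i) places no restriction on the form of $q$, and does not require that $q(x)$ can be evaluated.

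## 4 An Unconditional Separation from Weighted Mini-bucket

For bounds and proposals of the forms (2) and (3), the hardness assumption can be removed. We use a linear crossed circuit and implement each long parity check on a graph, as in Tseitin's formulas [23]. The graph is chosen so that short relations can exploit a check only after all of its variables have been exposed.

**Theorem 4.1.** *For every positive multiple $m$ of $10$ there is a model on $p=\Theta(m^4)$ binary variables, with factors of size at most three, such that:*

*i) valid convex counting numbers on regions of size at most three give $Z\le Z_c\le(1+2^{-p})Z$;*

*ii) every bound of the form (2) whose networks have fewer than $m/10$ parents per variable has $U\ge2^{m-3}Z$;*

*iii) every proposal of the form (3) whose parent sets have size less than $m/10$ has $\sum_xf(x)^2/q(x)\ge2^{m-4}Z^2$.*

*Proof.* Put $i=m/10$ and work over $\mathbb F_2$. A *relation* of a linear code is a linear form that vanishes on it. Its *weight* is the number of variables it contains.

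*The main code.* Call the $6m$ bits of $A,B,L,C,D,R$ the *main variables*. For invertible $m\times m$ matrices $M_1,M_2$, let $\mathcal C$ be the code

$$L=M_1A=M_2B,\qquad R=M_1C=M_2D.$$

If the matrices are independent and uniform, a fixed nonzero form in $(A,B,L)$ is a relation with probability at most $1/(2^m-1)$. By the entropy bound on binomial sums, at most $2^{0.64m}$ such forms have weight at most $i$. Since $\mathcal C$ is the product of two copies of one code, we can fix the matrices so that every nonzero relation of $\mathcal C$ has weight greater than $i$.

For each circuit in (4) and each bit $y$ of its output blocks, choose a relation $y+\sum_z\lambda_zz$ of $\mathcal C$, where $z$ ranges over the circuit's input blocks. This gives $8m$ *checks*, whose common zero set is $\mathcal C$. Give each check a *list* containing $y$ once, each $z$ with $\lambda_z=1$ once, and each $z$ with $\lambda_z=0$ twice. The list sums to the check and mentions every bit of the input blocks.

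*The graphs.* For a check $h$ with a list of length $r$, build a graph $\Gamma_h$ on an array with rows $0,\dots,i$ and columns $0,\dots,(i+1)(r-1)$. Each position has a horizontal vertex and a vertical vertex, joined by a link. Join the horizontal vertices of each row in a path, and likewise the vertical vertices of each column. The *terminals* are the vertical vertices in row $0$ whose column is divisible by $i+1$. Label them with the entries of the list.

These graphs have the following property.

> (G) After a set $F$ of at most $i$ edges is deleted, there is a *large* component containing all but at most $|F|$ terminals, and every other component contains at most one terminal.

Indeed, some row path is intact, and we take its component as the large one. It contains every column whose path and links are intact, and at most $|F|$ columns are not intact. A path between two terminals visits at least $i+2$ columns, so it meets an intact one.

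Introduce a variable for each edge. For each vertex $u$, let $\mathrm{eq}(u)$ be the sum of its incident edge variables and, if $u$ is a terminal, its label. Impose $\mathrm{eq}(u)=0$. Each such equation has two or three variables. For a vertex set $Q$, write $\mathrm{eq}(Q)=\sum_{u\in Q}\mathrm{eq}(u)$. The edge variables in $\mathrm{eq}(Q)$ are those leaving $Q$, and the sum over all of $\Gamma_h$ is the check $h$.

Root a spanning tree of $\Gamma_h$ at the terminal labelled $y$, and put the non-tree edges in $I$. Read each non-root equation as a gate computing the edge to the parent, and the root equation as a gate computing $y$. This is a crossed circuit. Take $I_0=\emptyset$ and no flag.

Each word of $\mathcal C$ and each value of $I$ extend to exactly one solution, and all solutions arise in this way. Hence $Z_0=2^{2m+|I|}$, and i) follows from Proposition 3.1 and Lemma 3.2.

*Short relations.* The solutions form a linear code. For $S\subseteq V$, let $\mathrm{Rel}(S)$ be its space of relations supported on $S$, and let $\mathrm{Short}(S)$ be the span of those with weight at most $i$. Delete from the graphs all edges in $S$, and call a resulting component *simple* if it contains at most one terminal. Let $\mathcal E(S)$ be the span of $\mathrm{eq}(Q)$ over the simple components $Q$. We claim that

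$$\mathrm{Short}(S)\subseteq\mathcal E(S).\tag{6}$$

Let $\psi\in\mathrm{Rel}(S)$ have weight at most $i$. Write $\psi=\sum_h\mathrm{eq}(Q_h)$, where $Q_h$ is a vertex set of $\Gamma_h$. The set $F_h$ of edges leaving $Q_h$ lies in the support of $\psi$, so (G) applies to it. Let $Q'_h$ be whichever of $Q_h$ and its complement avoids the large component of $\Gamma_h-F_h$, and put $\psi'=\sum_h\mathrm{eq}(Q'_h)$.

Then $\psi+\psi'$ is a sum of checks, hence a relation of $\mathcal C$. Its weight is at most the number of main variables in $\psi$ plus $\sum_h|F_h|$, which is at most $i$. Therefore $\psi=\psi'$. By (G) and $F_h\subseteq S$, each $Q_h'$ is a union of simple components. This proves (6).

*A prefix with many missing relations.* Call a main variable *exposed* by $S$ if it belongs to $S$ or labels the terminal of a simple component. Fix any order of $V$. As $S$ runs through its prefixes, the exposed set grows from empty to all main variables. It grows by at most two at each step, since deleting an edge splits at most one component in two.

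Let $S$ be the last prefix that exposes neither all of $A\cup B$ nor all of $C\cup D$. By symmetry, assume it exposes at least $2m-2$ bits of $A\cup B$. Suppose it exposes $a$ bits of $L$. The restriction of $\mathcal C$ to $A\cup B\cup L$ has dimension $m$. The space $\Psi$ of relations on the exposed bits of these three blocks therefore satisfies

$$\dim\Psi\ge m-2+a.$$

For each exposed $z\notin S$, choose a simple component $Q_z$ whose terminal is labelled $z$. The form $\mathrm{eq}(Q_z)$ is $z$ plus a sum of edges in $S$. Substituting that sum for $z$ defines a linear map $\Psi\to\mathrm{Rel}(S)$, which changes each form by an element of $\mathcal E(S)$.

Suppose the image of $\psi\in\Psi$ lies in $\mathrm{Short}(S)$. By (6), $\psi=\sum_h\mathrm{eq}(Q_h)$, where each $Q_h$ is a union of simple components. Since $\psi$ has no edge variables and $\Gamma_h$ is connected, each $Q_h$ is empty or is all of $\Gamma_h$. In the latter case the whole list of $h$ is exposed. So $\psi$ is a sum of checks with fully exposed lists.

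No check of the last two circuits in (4) has a fully exposed list. The checks of $C\to R$ and $D\to R$ use only variables outside $A\cup B\cup L$, so their contribution to $\psi$ is zero. At most $a$ checks of $A\to L$ and $B\to L$ have fully exposed lists, because $A$ and $B$ are not both fully exposed. Such forms $\psi$ therefore lie in a space of dimension at most $a$, and

$$\dim\mathrm{Rel}(S)-\dim\mathrm{Short}(S)\ge m-2.\tag{7}$$

*From relations to proposals.* Call a variable *predictable* if it is the last variable of a relation of weight at most $i$. Relations with distinct last variables are linearly independent. Hence at most $\dim\mathrm{Short}(S)$ predictable variables lie in $S$, and at most $\dim\mathrm{Rel}(V)-\dim\mathrm{Rel}(S)$ lie outside it. Since $p-\dim\mathrm{Rel}(V)=\log_2Z_0$, (7) shows that at least $\log_2Z_0+m-2$ variables are not predictable.

Let $q$ have the form (3) in this order, with parent sets of size less than $i$. Let $\mathbb E_0$ denote the average over solutions. Under this average, a variable that is not predictable is uniform and independent of each of its parent sets. Its factor in (3) therefore has mean $1/2$. All factors are at most one, so Jensen's inequality gives

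$$\mathbb E_0[-\log_2q(x)]\ge\log_2Z_0+m-2.\tag{8}$$

The order was arbitrary, so (8) applies to every network $q_k$ in ii). Averaging the logarithm of (2) over solutions, where $f=1$, gives $U\ge2^{m-2}Z_0$. For iii), another use of Jensen's inequality gives

$$\sum_xf(x)^2/q(x)\ge Z_0\,\mathbb E_0[1/q]\ge2^{m-2}Z_0^2.$$

Both claims now follow from $Z\le2Z_0$. □

The solutions of this example can be sampled by Gaussian elimination. Theorem 4.1 is thus a limit on the representations (2) and (3), while Corollary 3.4 concerns all efficient algorithms.

## 5 Covering Proposals for Bethe-type Bounds

Call $c$ *Bethe-type* if $c_\alpha\ge0$ whenever $|\alpha|\ge2$. This class contains TRW, fractional coverings, and all convex counting numbers on regions of size at most two. We show that the behavior above cannot occur in it. The tool is a version of Edmonds' branching theorem [8] for arcs with several heads, proved by the standard method of contracting tight sets.

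An *arc* $e$ has a nonempty set of heads $Y_e\subseteq V$, and either one tail $t_e\notin Y_e$ or no tail. It *enters* $W$ if it has a head in $W$ and no tail in $W$. Let $d(W)$ count the arcs entering $W$. Given *root sets* $S_1,\dots,S_K\subseteq V$, let $\mu(W)$ count those disjoint from $W$.

A *packing* orders the heads of each arc, and assigns to each $k$ and each $v\notin S_k$ an arc $e(k,v)$ having $v$ as a head. The *parents* of $v$ in network $k$ are the tail of this arc, if any, and its heads before $v$. Vertices of $S_k$ have no parents. We require that every network is acyclic, and that for each $v$ the arcs $e(k,v)$ are distinct.

**Lemma 5.1.** *If $d(W)\ge\mu(W)$ for every nonempty $W\subseteq V$, then a packing exists. It can be found in time polynomial in $K$, $|V|$ and the number of arcs.*

*Proof.* We use induction on $|V|$ and then on $\sum_k|V\setminus S_k|$. If the latter is zero there is nothing to assign. Throughout, an arc that loses all its heads is deleted.

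*Case 1: $d(W)=\mu(W)$ for some $W$ with $2\le|W|<|V|$.* Contract $W$ to a vertex $w$ in all arcs and root sets, removing the heads in $W$ from arcs whose tail is in $W$. This outer instance inherits the hypothesis, so it has a packing. Since $d(W)=\mu(W)$, the map $k\mapsto e(k,w)$ is a bijection from the indices with $S_k\cap W=\emptyset$ to the arcs entering $W$.

Form an inner instance on $W$ from the arcs with tail in $W$, keeping their heads in $W$. Its $k$th root set is $S_k\cap W$ if that set is nonempty, and $Y_{e(k,w)}\cap W$ otherwise. For nonempty $W'\subseteq W$, passing to this instance reduces both $d(W')$ and $\mu(W')$ by the number of arcs that enter $W$ and have a head in $W'$. So the inner instance also has a packing.

Combine the head orders as follows. For an arc entering $W$, replace $w$ in its outer order by its heads in $W$, in any order. For an arc with tail in $W$, put the inner order before the outer order. Keep the outer assignments outside $W$ and the inner assignments inside $W$. When $S_k\cap W=\emptyset$, also assign $e(k,w)$ to all its heads in $W$. The arcs assigned to each vertex remain distinct.

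Every parent edge not contained in $W$ projects to an outer parent edge, so any cycle lies within $W$. An inner root has parents in $W$ only among inner roots that precede it in one fixed head order. Hence no cycle meets an inner root. The remaining parent edges in $W$ belong to the acyclic inner network.

*Case 2: there is no such $W$.* Choose $k$ with $S_k\ne V$, taking $S_k=\emptyset$ if possible. Some arc $e$ enters $V\setminus S_k$. Simultaneously replace $S_k$ by $S_k\cup Y_e$ and $Y_e$ by $Y_e\cap S_k$.

The hypothesis is preserved:

- A set with $2\le|W|<|V|$ had slack at least one, and loses at most one entering arc.
- If a singleton loses an entering arc, it joins $S_k$, so its value of $\mu$ also falls.
- For $W=V$, either $S_k$ was empty and $\mu(V)$ falls by one, or $\mu(V)$ was already zero.

Take a packing of the new instance. Append the removed heads to the order of $e$, and assign $e$ to them in network $k$. Their parents are old roots or earlier removed heads, so no cycle is created. The arc $e$ is not otherwise assigned to these vertices.

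The function $d-\mu$ is submodular. A set for Case 1 can therefore be found by submodular minimization [22], trying all choices of two vertices inside it and one outside. Case 1 splits $|V|-1$ into two positive parts, so it occurs fewer than $|V|$ times in total. Each run of Case 2 has at most $K|V|$ steps. □

The packing supplies the networks in (2).

**Theorem 5.1.** *Let $c$ be valid and Bethe-type, and let $K$ be a positive integer with $Kc$ integral. Then $c$ is convex, and there are Bayesian networks $q_1,\dots,q_K$, each of whose conditional tables lies within a region, such that*

$$f(x)\le Z_c\prod_{k=1}^Kq_k(x)^{1/K}\le Z_c\cdot\frac1K\sum_{k=1}^Kq_k(x).$$

*Given a maximizer of (1), they can be computed with a number of operations polynomial in $K$, $K\sum_\alpha|c_\alpha|$ and the total table size.*

*Proof.* For nonempty $W$, let the variables in $W$ be copies of one fair bit, and let the others be constant. Validity gives

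$$\sum_{\alpha:\,\alpha\cap W\ne\emptyset}c_\alpha\ge1.\tag{9}$$

We allocate the negative counting numbers to positive regions, as in [12]. Make $Kc_\alpha$ copies of each region with $c_\alpha>0$. By (9) and Hall's theorem, each $v$ with $c_v<0$ can be given $-Kc_v$ copies of regions containing it, with no copy used twice. Turn a copy given to $v$ into an arc with tail $v$ and the remaining variables as heads. Turn every other copy into an arc without a tail. On $\mathbb L$,

$$KH_c=\sum_eH(x_{Y_e}\mid x_{t_e}),$$

where a missing tail means no conditioning. Thus $c$ is convex. Moreover, $d(W)$ is $K$ times the left side of (9), so $d(W)\ge K$.

Let $b$ maximize (1). If an arc has no tail, or its tail marginal is strictly positive, then its whole table is strictly positive. Otherwise, moving toward the uniform tables would give its entropy term a derivative of $+\infty$, while the other terms, being concave, have derivatives bounded below.

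It follows that all singleton marginals are strictly positive. If not, some arc would enter the set of variables whose marginals have a zero, contradicting the previous paragraph. Hence all arc tables are strictly positive.

First-order optimality, in the direction of the point mass at $x$, now gives

$$\log f(x)-\frac1K\sum_e\log b(x_{Y_e}\mid x_{t_e})\le\log Z_c.\tag{10}$$

Apply Lemma 5.1 with $K$ empty root sets. Expand each $b(x_{Y_e}\mid x_{t_e})$ by the chain rule along its head order. In network $k$, give $v$ the factor belonging to $v$ in the expansion of $e(k,v)$. These networks are acyclic, so they define distributions $q_k$. Each factor is at most one and is used at most once. Therefore

$$\prod_kq_k(x)\ge\prod_eb(x_{Y_e}\mid x_{t_e}).$$

Combine this with (10) and the AM-GM inequality. □

The variance bound and confidence intervals of [17] therefore hold for these bounds, with $Z_c$ in place of the TRW bound.

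## 6 Conclusion

Convexity and validity of an entropy bound do not by themselves provide an efficient importance proposal, unless factoring is easy. Bethe-type bounds can be rearranged into Bayesian networks, and so they inherit the guarantees of [17]. Once pairs may have negative counting numbers, a convex bound can be nearly exact while sampling is as hard as factoring. It can also be far tighter than every mini-bucket bound with much larger regions.

Our examples use strong couplings and counting numbers designed for their graphs. We leave open whether similar behavior occurs for translation-invariant counting numbers on grids, and whether factoring can be replaced by a generic cryptographic assumption.
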